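\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Cp}{\mathbb C^+}
\newcommand{\ep}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Exact minimax risk for blockwise SVD with error in the operator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
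We study the recovery of a signal from a linear inverse problem whose operator is block-diagonal, with blocks of growing size, and is itself observed in Gaussian noise. Delattre, Hoffmann, Picard and Vareschi found the minimax rate over Sobolev balls up to logarithmic factors. We determine the minimax risk up to a factor $1+o(1)$, with no restriction on the relative size of the two noise levels. One estimator attains it without knowledge of the smoothness, the radius of the ball, the degree of ill-posedness or the bounds on the operator. The risk is given by a variational formula built on free convolution with the semicircle law. It reduces to Pinsker's constant when the noise in the signal dominates, and gives a new constant when the noise in the operator does. The results apply to blind deconvolution on the sphere.
\end{abstract}

\section{Introduction}
\subsection{Motivation}
Let $K:\mathbb H\to\mathbb G$ be an unknown linear operator between real Hilbert spaces. We wish to recover $f\in\mathbb H$ from
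\begin{equation}\label{model}
y_\ep=Kf+\ep\dot W,\qquad K_\delta=K+\delta\dot B,
\end{equation}
where $\dot W$ and $\dot B$ are independent Gaussian white noises. The levels $\ep\ge0$ and $\delta>0$ are known, and $\ep=n^{-1/2}$ in terms of a sample size. We suppose that $K$ is block-diagonal in known bases. Its $\ell$-th block has size of order $\ell^{d-1}$, with $d>1$, and singular values of order $\ell^{-\nu}$. The leading example is blurring by a random rotation on the sphere, for which $d=2$.

For known $K$, the exact asymptotic minimax risk over ellipsoids is due to Pinsker \cite{P}, and it can be attained adaptively \cite{CT}. For noisy operators without block structure, rates were obtained by Efromovich and Koltchinskii \cite{EK} and Hoffmann and Rei\ss\ \cite{HR}; see also Spokoiny \cite{Sp}. Diagonal operators are treated by Cavalier and Hengartner \cite{CH} and Johannes and Schwarz \cite{JS}. The blockwise model was introduced by Delattre, Hoffmann, Picard and Vareschi \cite{DHPV}. For signals of Sobolev smoothness $s$, their main theorem bounds the squared risk of a thresholded inversion by a multiple of
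\begin{equation}\label{old}
(\delta^2|\log\delta|)^{1\wedge\frac{2s}{2\nu+d-1}}\ \vee\ (\ep^2|\log\ep|)^{\frac{2s}{2(s+\nu)+d}},
\end{equation}
and they prove a lower bound of the same form without the logarithms. Vareschi \cite{V} went on to study $L^p$ losses and Besov classes on the sphere, again with logarithmic factors. We consider three questions:
\begin{itemize}
\item[i)] Can the logarithms in \eqref{old} be removed by an adaptive procedure?
\item[ii)] What is the exact asymptotic minimax risk, in particular when the error in the operator is not negligible?
\item[iii)] Can that risk be attained without knowing the parameters of the classes?
\end{itemize}

\subsection{Main results and organisation of the paper}
Section \ref{estimation} describes the model and the estimator. In each block the estimator applies a polynomial filter to the noisy operator, selected through an identity of Stein type. Theorems \ref{upper} and \ref{lower} in Section \ref{results} answer i) and iii) in the affirmative and give the risk asked for in ii). Corollary \ref{constants} spells out the constant when one noise dominates. Section \ref{application} treats the sphere, and Section \ref{proofs} contains the proofs.

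When the operator noise dominates and $2s<2\nu+d-1$, the risk is decided by large blocks in which the noise matrix and the operator have comparable norms. The inverse cannot be linearised there, and the singular vectors of the operator are not estimated consistently. The main step is to show that in such a block no estimator does asymptotically better than a spectral filter (Proposition \ref{blocklower}).

\section{Estimation by blockwise spectral filtering}\label{estimation}
\subsection{The blockwise SVD model}
Let $\mathbb H=\bigoplus_{\ell\ge1}H_\ell$ and $\mathbb G=\bigoplus_{\ell\ge1}G_\ell$ be known orthogonal decompositions, with $\dim H_\ell=\dim G_\ell=N_\ell\asymp\ell^{d-1}$ for some real $d>1$. We identify both $H_\ell$ and $G_\ell$ with $\R^{N_\ell}$. The parameter sets are those of \cite{DHPV}. The signal belongs to
\[
\mathcal W^s(M)=\Big\{f:\ \sum_{\ell\ge1}\ell^{2s}\|f_\ell\|^2\le M^2\Big\},\qquad s,M>0 .
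\]
The operator belongs to the set $\mathcal G^\nu(Q)$ of all $K=\bigoplus_\ell K_\ell$ such that
\[
\|K_\ell^{-1}\|_\op\le Q_1\ell^\nu,\qquad \|K_\ell\|_\op\le Q_2\ell^{-\nu},
\]
where $\nu\ge0$, $Q_1>0$ and $Q_1Q_2\ge1$. Put
\[
p=2\nu+d-1,\qquad\kappa=Q_1Q_2,\qquad
\tau_\ell=Q_1\ell^\nu\sqrt{N_\ell}\,\delta,\qquad
\sigma_\ell=Q_1\ell^\nu\sqrt{N_\ell}\,\ep .
\]
The off-diagonal blocks of $K_\delta$ are pure noise, so \eqref{model} amounts to the independent observations $Y_\ell=K_\ell+\delta\dot B_\ell$ and $z_\ell=K_\ell f_\ell+\ep\dot W_\ell$. Each block has the form
\begin{equation}\label{block}
Y=K+\tau Z\in\R^{N\times N},\qquad z=Kf+\sigma\xi\in\R^N,
\end{equation}
where the entries of $Z$ and $\xi$ are independent $\mathcal N(0,1/N)$ variables. We call \eqref{block} a \emph{normalised block} if the singular values of $K$ lie in $[1,\kappa]$. Multiplying $(Y_\ell,z_\ell)$ by $Q_1\ell^\nu$ gives a normalised block with $(\tau,\sigma)=(\tau_\ell,\sigma_\ell)$.

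\subsection{Reconstruction from noisy blocks}
We first define a rule for \eqref{block}. Let $S=YY^T$, $t_j=N^{-1}\tr S^j$ and $J=\lfloor\sqrt{\log N}\rfloor$. We approximate $f$ by a combination of the vectors
\[
\varphi_j=\|Y\|_\op^{-2j-2}\,Y^TS^jz,\qquad 0\le j\le J .
\]
The best combination depends on $f$ only through $c_j=\ip{Y^TS^jz}{f}$. We estimate these numbers recursively, with $\widehat c_{-1}=0$, by
\begin{equation}\label{recursion}
\widehat c_j=\ip{S^jz}{z}-\sigma^2t_j+\tau^2\Big(\sum_{i=0}^{j-1}t_{j-1-i}\,\widehat c_i+\frac jN\,\widehat c_{j-1}\Big).
\end{equation}
Let $\widehat a$ be the solution of least norm of the convex problem
\begin{equation}\label{criterion}
\text{minimise}\quad\Big\|\sum_{j=0}^Ja_j\varphi_j\Big\|^2-2\sum_{j=0}^Ja_j\|Y\|_\op^{-2j-2}\,\widehat c_j
\quad\text{over}\quad|a|_1\le N^{1/10}.
\end{equation}
The rule $\widetilde f$ is given by the first of the following cases that applies.
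\begin{enumerate}
\item If $\|z\|^2\le(1+N^{-1/10})\sigma^2$, then $\widetilde f=0$.
\item If $\tau\|Y^{-1}\|_\op+\sigma/\|z\|\le1/\log N$, then $\widetilde f=Y^{-1}z$.
\item Otherwise $\widetilde f=\sum_j\widehat a_j\varphi_j$.
\end{enumerate}
It is unchanged when $(Y,z,\tau,\sigma)$ is multiplied by a positive constant. We can therefore compute it from the raw data and analyse it in a normalised block.

Let $u=\ep\vee\delta<1$ and $\ell_0=\exp\sqrt{\log(1/u)}$. For $\ell\le\ell_0$ take $Y_\ell^{-1}z_\ell$. For $\ell>\ell_0$ apply the rule to $(Y_\ell,z_\ell,\delta\sqrt{N_\ell},\ep\sqrt{N_\ell})$. In both cases project the result onto the centred ball of radius $1/u$. These are the blocks of the estimator $\widehat f_{\ep,\delta}$. It uses none of $s,M,\nu,Q_1,Q_2$.

\section{Main results}\label{results}
\subsection{The exact minimax risk}
Let $\mu$ be a symmetric probability measure and $\alpha$ a symmetric finite measure, both on $\Sigma=[-\kappa,-1]\cup[1,\kappa]$. They will describe the singular values of a normalised block and the distribution of the energy of the signal among them. For $\tau>0$ and $x\in\R$, the equation
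\begin{equation}\label{subord}
\omega+\tau^2\int\frac{\mu(dk)}{\omega-k}=x
\end{equation}
has at most one solution $\omega(x)$ with $\im\omega(x)>0$. Set $\rho(x)=\im\omega(x)/(\pi\tau^2)$ if there is one, and $\rho(x)=0$ otherwise. Then $\rho$ is the density of the free convolution of $\mu$ with the semicircle law of variance $\tau^2$ (see Section \ref{prelim}). Define
\[
b(w)=\min_{c\in\R}\Big\{\tau^2\int\frac{(kc-1)^2}{|w-k|^2}\,\alpha(dk)+\sigma^2c^2\Big\},\qquad
\cB(\mu,\alpha,\tau,\sigma)=\int_{\{\rho>0\}}b(\omega(x))\rho(x)\,dx,
\]
and
\[
\Psi(r,\tau,\sigma)=\sup\big\{\cB(\mu,\alpha,\tau,\sigma):\ \mu,\ \alpha\text{ with }\alpha(\Sigma)=r\big\}.
\]
Call a sequence $r_\ell\ge0$ \emph{admissible} if $\sum_\ell\ell^{2s}r_\ell\le M^2$, and let
\begin{equation}\label{R}
\cR(\ep,\delta)=\sup_{(r_\ell)\text{ admissible}}\ \sum_{\ell\ge1}\Psi(r_\ell,\tau_\ell,\sigma_\ell).
\end{equation}
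Finally, put
\[
\psi_\delta=(\delta^2)^{1\wedge2s/p},\qquad\psi_\ep=(\ep^2)^{2s/(2s+p+1)},\qquad\psi=\psi_\delta\vee\psi_\ep .
\]
In the statements below, $\ep\vee\delta\to0$ in an arbitrary manner and all other parameters are fixed.

\begin{assumption}\label{H}
Either $Q_1Q_2>1$ or $2s<2\nu+d-1$.
\end{assumption}
This is weaker than the condition $Q_1Q_2>1$ under which the lower bound of \cite{DHPV} is proved.

\begin{theorem}[Upper bounds]\label{upper}
For all $s,M,\nu,Q$, the maximal risk of $\widehat f_{\ep,\delta}$ over $\mathcal W^s(M)\times\mathcal G^\nu(Q)$ is $O(\psi)$. Under Assumption \ref{H},
\[
\sup_{f\in\mathcal W^s(M),\,K\in\mathcal G^\nu(Q)}\E\|\widehat f_{\ep,\delta}-f\|^2\le(1+o(1))\,\cR(\ep,\delta).
\]
\end{theorem}

\begin{theorem}[Lower bounds]\label{lower}
Under Assumption \ref{H}, we have $\cR(\ep,\delta)\asymp\psi$ and
\[
\inf_{\widehat f}\ \sup_{f\in\mathcal W^s(M),\,K\in\mathcal G^\nu(Q)}\E\|\widehat f-f\|^2\ge(1-o(1))\,\cR(\ep,\delta).
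\]
The infimum is over all estimators, including those that use $s,M,\nu,Q$.
\end{theorem}

The formula simplifies when one noise dominates. Write $\Phi_\kappa(\tau)=\Psi(1,\tau,0)$ and
\[
C_\kappa(\theta)=\sup_{\tau>0}\tau^{-2\theta}\Phi_\kappa(\tau),\qquad0<\theta<1 .
\]

\begin{corollary}\label{constants}
Suppose that Assumption \ref{H} holds and that $N_\ell\sim n_0\ell^{d-1}$. The minimax risk and the maximal risk of $\widehat f_{\ep,\delta}$ are both asymptotically equivalent to the following quantities.
\begin{itemize}
\item[(a)] If $\psi_\ep=o(\psi_\delta)$ and $\theta=2s/p<1$:
\[
C_\kappa(\theta)\,M^2\,(n_0Q_1^2\delta^2)^\theta .
\]
\item[(b)] If $\psi_\ep=o(\psi_\delta)$ and $2s\ge p$:
\[
A_*M^2Q_1^2\delta^2,\qquad\text{where }A_*=\sup_{\ell\ge1}N_\ell\,\ell^{2\nu-2s}.
\]
\item[(c)] If $\psi_\delta=o(\psi_\ep)$:
\[
\frac1{p+1}\big(M^2(2s+p+1)\big)^{\frac{p+1}{2s+p+1}}\Big(\frac{s\,n_0Q_1^2\ep^2}{s+p+1}\Big)^{\frac{2s}{2s+p+1}}.
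\]
\end{itemize}
Moreover,
\begin{equation}\label{Phi1}
\Phi_1(\tau)=\frac1{\pi\tau^2}\int_0^1\Big(4(1-t^2)(\tau^2-1+t^2)-\tau^4t^2\Big)_+^{1/2}\Big(\frac{\tau^2(1+t^2)}{(1-t^2)^2}-1\Big)dt,
\end{equation}
and for all $\kappa\ge1$ and $0<\theta<1$,
\begin{equation}\label{universal}
0.426<\frac53-\frac{9\sqrt3}{4\pi}\le C_\kappa(\theta)\le1 .
\end{equation}
\end{corollary}

\subsection{Discussion}
\subsubsection*{The role of the operator class}
Case (c) is Pinsker's constant for the operator with blocks $Q_1^{-1}\ell^{-\nu}I$. In case (a), \eqref{universal} shows that $Q_2$ changes the risk by a factor of less than $2.35$. Case (a) includes $Q_1Q_2=1$, where each block is a known multiple of an unknown orthogonal matrix. Ignorance of the singular vectors alone therefore forces the rate $\psi_\delta$. When $\psi_\ep\asymp\psi_\delta$, both noises enter the constant, which is given by \eqref{R}.

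\subsubsection*{Relation to other works on noisy matrices}
Free probability is known to describe the optimal denoising of a large rotationally invariant matrix; see Bun, Allez, Bouchaud and Potters \cite{BABP} and, for rectangular matrices, \cite{TEKMZ,PM}. In that problem invariance alone makes the posterior mean diagonal in the singular bases of $Y$. In \eqref{block} the vector $z$ also carries information on $K$, and the posterior mean of $f$ need not be linear in $z$. The optimality of filters thus requires a separate argument.

For noisy linear systems, Serdobolskii \cite{Se} optimises a Bayes risk within a class of spectral estimators when the coefficients are independent random variables, and Etter and Ying \cite{EY} improve on the plug-in inverse by shrinkage. The recursion \eqref{recursion} is in the tradition of Stein's risk estimate \cite{St}; Gaussian integration by parts is used to estimate an oracle cleaning of singular values in \cite{BBP}. Lu, Goodhill and Hu \cite{LGH} minimise a risk estimate over a Krylov space in linear regression.

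The kernel $P_k$ in our proofs is Biane's \cite{B1,B2}, and Lemma \ref{global} is a standard deterministic equivalent, of the type found in \cite{HLNV}. Averaging over a small change in the signal-to-noise ratio, as in Section \ref{prooflower}, is a familiar device in Bayesian inference and spin glass theory. The prior used at low frequencies, which fixes $Kf$ and randomises $K$, follows \cite{DHPV}.

\subsubsection*{Limitations}
The results are asymptotic, and the exponents in the estimator were chosen to keep the proofs short. For $\kappa>1$ we have no closed form for the supremum defining $\Phi_\kappa$. When $\kappa=1$ and $2s\ge p$, we prove only the bound $O(\psi)$. Blocks of bounded size ($d=1$) are not covered.

\section{Application to blind deconvolution}\label{application}
Let $\mathbb H=\mathbb G=L^2(\mathbb S^2)$ and $Kf(x)=\int_{SO(3)}g(v)f(v^{-1}x)\,dv$. This operator preserves the space $H_\ell$ of real spherical harmonics of degree $\ell-1$. Its blocks are the Fourier coefficients of $g$ on $SO(3)$; see \cite[Section 4.1]{DHPV}. As in the lower bound of that paper, we constrain the kernel only through $\mathcal G^\nu(Q)$, so it need not be a probability density.

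Here $N_\ell=2\ell-1$, $n_0=2$ and $p=2\nu+1$. Suppose that $\psi_\ep=o(\psi_\delta)$. If $s<\nu+1/2$, the minimax risk is equivalent to
\[
C_\kappa\Big(\frac{2s}{2\nu+1}\Big)\,M^2\,(2Q_1^2\delta^2)^{2s/(2\nu+1)}.
\]
For $\kappa>1$, it is equivalent to $2M^2Q_1^2\delta^2$ if $s=\nu+1/2$, and to $M^2Q_1^2\delta^2$ if $s\ge\nu+1$. The estimator $\widehat f_{\ep,\delta}$ attains all of these values.

\section{Proofs}\label{proofs}
In statements about a normalised block we write $r=\|f\|^2$. There, $o(1)$ refers to $N\to\infty$, and the constants $c,C$ depend only on $\kappa$ unless we say otherwise.

\subsection{Preliminary estimates}\label{prelim}
\subsubsection*{Free convolution}
Let $\Cp$ be the open upper half-plane, $G(w)=\int(w-k)^{-1}\mu(dk)$ and $F(w)=w+\tau^2G(w)$. Then
\begin{equation}\label{imF}
\im F(w)=\im w\,\Big(1-\tau^2\int|w-k|^{-2}\mu(dk)\Big).
\end{equation}
We use the following results of Biane \cite{B1}. The map $F$ is conformal from $\{w\in\Cp:\im F(w)>0\}$ onto $\Cp$ and extends to a homeomorphism of the closures. If $\omega$ denotes its inverse, then $G\circ\omega$ is the Cauchy transform of a compactly supported probability measure with continuous density $\rho=\im\omega/(\pi\tau^2)$.

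By \eqref{imF}, a point $w\in\Cp$ with $\im F(w)\ge0$ lies in the closure of this domain, so $w=\omega(F(w))$. This is the uniqueness asserted after \eqref{subord}. Also $|\omega(\zeta)-\zeta|\le\tau$ by \eqref{imF} and Cauchy--Schwarz, and $\omega(-\bar\zeta)=-\overline{\omega(\zeta)}$ by symmetry.

For real $k$, the function $1/(\omega(\zeta)-k)$ maps $\Cp$ to the lower half-plane and is equivalent to $1/\zeta$ at infinity. It is therefore the Cauchy transform of a probability measure $P_k$. By Stieltjes inversion,
\begin{equation}\label{kernel}
P_k(dx)=\frac{\tau^2\rho(x)}{|\omega(x)-k|^2}\,dx\qquad\text{on }\{x:\omega(x)\ne k\}.
\end{equation}
In particular the $P_k$, $k\in\Sigma$, are supported in a common compact set. Define the measures
\[
\Gamma_0=\int P_k\,\alpha(dk),\qquad\Gamma_1=\int kP_k\,\alpha(dk),\qquad\Gamma_2=\int k^2P_k\,\alpha(dk)+\sigma^2\rho(x)\,dx,
\]
and, for $h\in L^2(\Gamma_2)$ and $r=\alpha(\Sigma)$,
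\[
\cL(h)=\iint(kh(x)-1)^2P_k(dx)\alpha(dk)+\sigma^2\int h^2\rho
=r-2\int h\,d\Gamma_1+\int h^2\,d\Gamma_2 .
\]
For $\tau=0$ we use the same definitions, with $\omega(\zeta)=\zeta$, with $P_k$ the point mass at $k$, and with $\mu$ in place of $\rho(x)\,dx$. We also set $\Psi(r,0,\sigma)=\Psi_0(r,\sigma)=r\sigma^2/(r+\sigma^2)$, where $0/0=0$.

\begin{lemma}\label{properties}
\begin{itemize}
\item[(a)] For $\tau>0$, $\cB=\min_h\cL(h)$, and this is also the infimum over odd polynomials.
\item[(b)] $\cB$ is jointly continuous for $\tau>0$, with the weak topology on measures. The function $\Psi$ is continuous on $[0,\infty)^3$, and $\Psi(t^2r,\tau,t\sigma)=t^2\Psi(r,\tau,\sigma)$.
\item[(c)] We have $0<\Phi_\kappa(\tau)\le1\wedge\tau^2$ for $\tau>0$, and
\[
\Psi_0\le\Psi\le r\wedge\big(\sqrt{\Psi_0}+\tau\sqrt r\big)^2,\qquad r\Phi_\kappa(\tau)\le\Psi\le r\Phi_\kappa(\tau)+\sigma^2 .
\]
\item[(d)] If $\kappa>1$, then $\Phi_\kappa(\tau)\sim\tau^2$ as $\tau\to0$.
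\end{itemize}
\end{lemma}

\begin{proof}
We may assume $r>0$. Since $|k|\le k^2$ on $\Sigma$, the minimiser $c$ in the definition of $b$ satisfies $|c|\le1$.

(a) By \eqref{kernel}, pointwise minimisation over $h(x)$ on $\{\rho>0\}$ gives $\cB$. The restriction of $P_k$ to $\{\rho=0\}$ is carried by $\{\omega=k\}$. On $\{\rho=0\}$, the choice $h=\omega^{-1}\mathbf 1_{\{|\omega|\ge1\}}$ therefore contributes nothing. The resulting minimiser is odd and bounded. As $\Gamma_2$ is symmetric with compact support, it is an $L^2(\Gamma_2)$ limit of odd polynomials.

(c) The choice $h=0$ gives $\Psi\le r$. The last pair of inequalities follows from $|c|\le1$. Next, $\omega(it)=iv$ for $t>0$, with
\[
\frac tv=1-\tau^2\int\frac{\mu(dk)}{v^2+k^2}\ge1-\tau^2 .
\]
Hence $P_0(\{0\})=\lim_{t\to0}t/v\ge1-\tau^2$, and \eqref{kernel} with $k=0$ gives $\int_{\{\rho>0\}}\rho/|\omega|^2\le1$. Let $h_0=\re(1/\omega)$ on $\{\rho>0\}$, extended to $\{\rho=0\}$ as in (a). Since $|k\re(1/\omega)-1|\le|k-\omega|/|\omega|$, we obtain
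\[
\int(kh_0-1)^2\,dP_k\le\tau^2\quad(k\in\Sigma),\qquad\int h_0^2\rho\le1 .
\]
With $\lambda=r/(r+\sigma^2)$, the triangle inequality gives
\[
\sqrt{\cL(\lambda h_0)}\le\sqrt{(1-\lambda)^2r+\lambda^2\sigma^2}+\tau\sqrt r=\sqrt{\Psi_0}+\tau\sqrt r .
\]
For the lower bounds take $\alpha=r\mu$. If $\rho(x)>0$, then $\mu_x(dk)=\tau^2|\omega(x)-k|^{-2}\mu(dk)$ is a probability measure by \eqref{imF}. If $m_1,m_2$ are its first two moments, then
\begin{equation}\label{bmom}
b(\omega(x))=r-\frac{r^2m_1^2}{rm_2+\sigma^2}.
\end{equation}
For $\mu$ uniform on $\{-1,1\}$ we have $m_1^2<m_2=1$. This proves $\Psi\ge\Psi_0$ and $\Phi_\kappa>0$.

(d) We have $\int|\omega-k|^2d\mu_x=\tau^2$ and $\int(\bar\omega-k)\,d\mu_x=\tau^2G(\omega)$. Hence $m_2-m_1^2=\tau^2-\tau^4|G(\omega)|^2$. Let $0<\gamma\le\kappa-1$, and let $\mu$ have a Lipschitz density supported in $\{1\le|k|\le1+\gamma\}$. Then $G$ is bounded on $\Cp$, and \eqref{bmom} gives $\Phi_\kappa(\tau)\ge(\tau^2-O(\tau^4))/(1+\gamma)^2$. Let $\tau\to0$ and then $\gamma\to0$.

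(b) Taking $c=\re(1/w)$ if $|w|\ge1/2$ and $c=0$ otherwise shows that $b\le4(\tau^2r+\sigma^2)$. Consider a convergent sequence of parameters, indexed by $n$, with limit $\tau>0$. If $\rho(x)>0$, Hurwitz's theorem gives solutions of $F_n(w)=x$ tending to $\omega(x)$. By uniqueness $\omega_n(x)\to\omega(x)$. Thus $\rho_n\to\rho$ and $b_n(\omega_n)\to b(\omega)$ on $\{\rho>0\}$. As these are probability densities, $\int|\rho_n-\rho|=2\int(\rho-\rho_n)_+\to0$, and $\cB_n\to\cB$ follows. Continuity of $\Psi$ follows by compactness for $\tau>0$, and from (c) at $\tau=0$ or $r=0$. Homogeneity is immediate.
\end{proof}

\subsubsection*{The spectrum of a noisy block}
To a normalised block we attach
\[
H=\begin{pmatrix}0&K\\K^T&0\end{pmatrix},\qquad X=\begin{pmatrix}0&Y\\Y^T&0\end{pmatrix},\qquad
\mathbf f=\begin{pmatrix}0\\f\end{pmatrix},\qquad\mathbf z=\begin{pmatrix}z\\0\end{pmatrix}.
\]
Let $\mu_N$ be the empirical eigenvalue distribution of $H$, and $\alpha_N$ the spectral measure of $H$ at $\mathbf f$. Both are symmetric measures on $\Sigma$, and $\alpha_N$ has mass $\|f\|^2$.

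\begin{lemma}\label{global}
Suppose that $N\to\infty$ and $(\mu_N,\alpha_N,\tau_N,\sigma_N)\to(\mu,\alpha,\tau,\sigma)$, with $\tau\ge0$. For bounded continuous $\phi$, the quantities
\[
(2N)^{-1}\tr\phi(X),\qquad\ip{\mathbf f}{\phi(X)\mathbf f},\qquad\ip{\mathbf f}{\phi(X)\mathbf z},\qquad\ip{\mathbf z}{\phi(X)\mathbf z}
\]
converge in probability to the integrals of $\phi$ against $\rho(x)\,dx$, $\Gamma_0$, $\Gamma_1$ and $\Gamma_2$.
\end{lemma}

\begin{proof}
Fix $\zeta\in\Cp$, and let $R=(\zeta-X)^{-1}$ and $\mathsf g=(2N)^{-1}\tr R$. Since $Y$ is square, both diagonal blocks of $R$ have trace $N\mathsf g$. Gaussian integration by parts in $(\zeta-H)R=I+(X-H)R$ gives, in operator norm,
\[
(\zeta-H)\,\E R=I+\tau_N^2\,\E[\mathsf gR]+O(1/N).
\]
By the Gaussian Poincar\'e inequality, $\mathsf g$ and $v^TRv'$ have variance $O(1/N)$ for bounded deterministic vectors $v,v'$. Put $w_N=\zeta-\tau_N^2\E\mathsf g$, so that $\im w_N\ge\im\zeta$. Then $\E R=(w_N-H)^{-1}+o(1)$ in operator norm. Taking traces shows that every limit point of the bounded sequence $w_N$ solves $F(w)=\zeta$. Hence $w_N\to\omega(\zeta)$.

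Now $\mathbf z=H\mathbf f+\sigma_N\boldsymbol\xi$ with $\boldsymbol\xi=(\xi,0)$. Conditionally on $X$, both $v^TR\boldsymbol\xi$ and $\boldsymbol\xi^TR\boldsymbol\xi-\mathsf g$ are centred with variance $O(1/N)$. This proves the claim for $\phi(x)=(\zeta-x)^{-1}$. The total masses of the spectral measures of $X$ at $\mathbf f$, $\mathbf z$ and $\mathbf f+\mathbf z$ also converge to those of their limits. These measures therefore converge weakly in probability, and polarisation completes the proof.
\end{proof}

\subsubsection*{Concentration}
We use two standard Gaussian bounds. First, $\PP(\|Z\|_\op>2+t)\le e^{-Nt^2/2}$ \cite{DS}, and the same holds for $\|\xi\|$. Second, by the Maurey--Pisier inequality \cite{Pi}, a polynomial $U$ in $(Z,\xi)$ satisfies
\begin{equation}\label{MP}
\|U-\E U\|_{L^q}\le C\sqrt{q/N}\,\big\||\nabla U|\big\|_{L^q},\qquad q\ge2 .
\end{equation}

\begin{lemma}\label{event}
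Let $V=\tau^2r+\sigma^2$. For $N\ge N_0(\kappa)$, every normalised block has an event $\Omega$, with $\PP(\Omega^c)\le\exp(-N^{1/20})$, on which $\|Z\|_\op\le3$ and
\begin{gather}
\|z-Yf\|^2\le(1+N^{-2/5})V,\qquad\big|\|z\|^2-\|Kf\|^2-\sigma^2\big|\le N^{-2/5}(r+\sigma^2),\label{norms}\\
\max_{j\le J}\|Y\|_\op^{-2j-2}\,|\widehat c_j-c_j|\le N^{-2/5}(r+\sigma^2).\label{cross}
\end{gather}
\end{lemma}

\begin{proof}
By homogeneity assume $r+\sigma^2=1$. Since $z-Yf\sim\mathcal N(0,VI/N)$, \eqref{norms} follows from Gaussian and chi-square tails. For \eqref{cross}, divide $(K,Y,z,\tau,\sigma)$ by $\kappa+\tau$, which does not change the left side. After this division $\|K\|_\op,\tau,\sigma,\|f\|\le1$ and $\E t_1=\|K\|_F^2/N+\tau^2\ge c$. With $c_{-1}=0$, put
\[
U_j=c_j-\ip{S^jz}{z}+\sigma^2t_j-\tau^2\Big(\sum_{i<j}t_{j-1-i}\,c_i+\frac jN\,c_{j-1}\Big).
\]
We claim that $\E U_j=0$. Since $Yf=z-\sigma\xi+\tau Zf$,
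\[
c_j=\ip{S^jz}{z}-\sigma\ip{S^jz}{\xi}+\tau\ip{S^jz}{Zf}.
\]
The middle term has mean $-\sigma^2\E t_j$. For the last term, $\partial S/\partial Y_{ab}=e_a(Ye_b)^T+(Ye_b)e_a^T$ gives
\[
\frac1N\sum_{a,b}f_b\,\frac{\partial(S^jz)_a}{\partial Y_{ab}}=\sum_{i<j}t_{j-1-i}\,c_i+\frac jN\,c_{j-1}.
\]
Integration by parts in $Z$, which is independent of $z$, proves the claim.

Let $\Theta=1+\|Z\|_\op+\|\xi\|$, so that $\|\Theta\|_{L^q}\le C$ for $q\le N$. The polynomial $U_j$ has $O(j+1)$ terms. Each is a product of scalar products and normalised traces, with at most $2j+2$ factors $Y$, $Y^T$ or $z$. Differentiating one factor at a time gives $|\nabla U_j|\le(C\Theta)^{2j+2}$. Apply \eqref{MP} with $q=N^{1/10}$ and then Markov's inequality. Outside an event of probability $(J+2)e^{-q}$ we obtain
\[
\max_{j\le J}|U_j|\le C^{J+1}N^{-9/20},\qquad|t_1-\E t_1|\le CN^{-9/20}.
\]
If also $\|Z\|_\op\le3$, then $c/2\le t_1\le\|Y\|_\op^2\le16$. Comparing the definition of $U_j$ with \eqref{recursion} gives
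\[
|\widehat c_j-c_j|\le|U_j|+2\sum_{i<j}16^{j-1-i}|\widehat c_i-c_i| .
\]
By induction the left side of \eqref{cross} is at most $C^{J+1}N^{-9/20}$, with a larger $C$. Finally $C^{J+1}=N^{o(1)}$.
\end{proof}

\subsubsection*{The frequency ranges}
Let $L_\delta=\delta^{-2/p}$, $L_\ep=\ep^{-2/(2s+p+1)}$ and $L=L_\delta\wedge L_\ep$. Then $\psi=L^{-2s}\vee\delta^2\ge u^2$ and $\ell_0=o(L)$. We have $\tau_\ell^2\asymp\delta^2\ell^p$ and $\sigma_\ell^2\asymp\ep^2\ell^p$. Thus, for admissible $(r_\ell)$, $t>0$ and $0<\gamma\le1$,
\begin{equation}\label{ranges}
\begin{gathered}
\tau_\ell^2\le C(\ell/L)^p,\qquad\sum_{\ell\le\gamma L}\tau_\ell^2r_\ell\le C\gamma^{(p-2s)_+}\psi,\\
\sum_{\ell\le tL}\sigma_\ell^2\le Ct^{p+1}\psi,\qquad\sum_{\ell>tL}r_\ell\le Ct^{-2s}\psi .
\end{gathered}
\end{equation}
Here and in later sums over $\ell$, constants may depend on all the fixed parameters, but not on $\gamma$ or $t$.

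Lemma \ref{properties}(c) gives $\Psi\le r\wedge(\tau^2r+\sigma^2)$, so $\cR\lesssim\psi$. For the converse, the choice $r_\ell=c\sigma_\ell^2$ for $\ell\le L_\ep$ gives $\cR\gtrsim\psi_\ep$. Putting all the energy at $\ell=\lceil L_\delta\rceil$, where $\tau_\ell\asymp1$, gives $\cR\gtrsim L_\delta^{-2s}$. If $\kappa>1$, putting it at $\ell=1$ gives $\cR\gtrsim\delta^2$ by Lemma \ref{properties}(d). Hence
\begin{equation}\label{order}
\cR\asymp\psi\qquad\text{under Assumption \ref{H}.}
\end{equation}

\subsection{Proof of Theorem \ref{upper}}
\begin{proposition}\label{blockupper}
In a normalised block let $\mathcal E=\E[\|\widetilde f-f\|^2\mathbf 1_\Omega]$. For large $N$, uniformly in $K,f,\sigma$ and in the stated range of $\tau$:
\begin{itemize}
\item[(i)] $\mathcal E\le2r$ for all $\tau$;
\item[(ii)] $\mathcal E\le(1+o(1))(1-3\tau)^{-2}(\tau^2r+\sigma^2)$ for $\tau\le1/6$;
\item[(iii)] $\mathcal E\le\Psi(r,\tau,\sigma)+o(1)(r+\sigma^2)$ for $\tau\le\bar\tau$, where $\bar\tau$ is any fixed number.
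\end{itemize}
\end{proposition}

\begin{proof}
We work on $\Omega$. If $\tau\le1/6$, the singular values of $Y$ lie in $[1-3\tau,\kappa+1/2]$. By \eqref{norms},
\begin{equation}\label{inverse}
\|Y^{-1}z-f\|^2\le(1+N^{-2/5})(1-3\tau)^{-2}V .
\end{equation}

\emph{Case 1.} The loss is $r$, and \eqref{norms} gives $r\le2N^{-1/10}\sigma^2$. So the loss obeys all three bounds.

\emph{Case 2.} Since $\|Y^{-1}\|_\op\ge1/(\kappa+3\tau)$, we have $\tau\le C/\log N$. Since $\sigma\le\|z\|/\log N$, \eqref{norms} gives $\sigma^2\le Cr/\log^2N$. Thus $V=o(r)$, and \eqref{inverse} gives all three bounds.

\emph{Case 3.} As Case 1 does not apply, \eqref{norms} gives $\sigma^2\le CN^{1/10}r$. By \eqref{cross}, the criterion \eqref{criterion} differs from $\|\sum_ja_j\varphi_j-f\|^2-r$ by at most $2N^{-3/10}(r+\sigma^2)$. Therefore
\begin{equation}\label{oracle}
\|\widetilde f-f\|^2\le\min_{|a|_1\le N^{1/10}}\Big\|\sum_ja_j\varphi_j-f\Big\|^2+CN^{-1/5}r .
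\end{equation}
Taking $a=0$ proves (i).

For (ii), the failure of Case 2 implies $\tau>1/(4\log N)$ or $\|z\|<2\sigma\log N$. Either way $r\le CV\log^2N$, so the remainder in \eqref{oracle} is $o(V)$. With $y=\|Y\|_\op$, consider the Landweber iterate
\[
y^{-2}Y^T\sum_{i=0}^J(I-S/y^2)^iz=Y^{-1}z-(I-Y^TY/y^2)^{J+1}Y^{-1}z .
\]
It is a combination of the $\varphi_j$ with $|a|_1\le2^{J+1}\le N^{1/10}$. Its distance from $Y^{-1}z$ is at most $Ce^{-cJ}\sqrt{r+\sigma^2}=o(\sqrt V)$. Now (ii) follows from \eqref{inverse} and \eqref{oracle}.

For (iii), assume $r+\sigma^2=1$ by homogeneity. By compactness and the continuity of $\Psi$, it suffices to prove $\limsup\mathcal E\le\Psi(r,\tau,\sigma)$ along sequences as in Lemma \ref{global}, where $r,\tau,\sigma$ now denote the limits. Fix an odd polynomial $h(x)=\sum_jh_jx^{2j+1}$. The coefficients $a_j=h_jy^{2j+2}$ are allowed in \eqref{oracle} for large $N$, because $y\le\kappa+3\bar\tau$. In all three cases the loss is thus at most $\|h(X)\mathbf z-\mathbf f\|^2+o(1)$. This quantity is bounded on $\Omega$ and tends to $\cL(h)$ in probability by Lemma \ref{global}. Hence $\limsup\mathcal E\le\cL(h)$.

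If $\tau>0$, we conclude by Lemma \ref{properties}(a). If $\tau=0$, let $h$ approximate $r/((r+\sigma^2)x)$ uniformly on $\Sigma$. This gives $\inf_h\cL(h)\le\Psi_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}, completion]
For $u\le1/M$, the final projection does not increase the loss of a block and bounds it by $4u^{-2}$. The complements of the events $\Omega$ contribute at most
\[
4u^{-2}\sum_{\ell>\ell_0}\exp(-N_\ell^{1/20})=o(u^2),
\]
since $d>1$ and $\ell_0$ exceeds every power of $\log(1/u)$.

Put $r_\ell=\|f_\ell\|^2$. For $\ell\le\ell_0$ we have $\tau_\ell\le u^{1-o(1)}$. On $\{\|Z\|_\op\le u^{-1/2}\}$, whose complement has probability at most $e^{-c/u}$, the normalised block satisfies $\|Y^{-1}\|_\op\le1+o(1)$. As $\E\|z-Yf\|^2=V$, these blocks contribute at most $(1+o(1))\sum_{\ell\le\ell_0}(\tau_\ell^2r_\ell+\sigma_\ell^2)+o(u^2)$.

Fix a small $\gamma>0$. Apply Proposition \ref{blockupper}(ii) for $\ell_0<\ell\le\gamma L$, (iii) for $\gamma L<\ell\le L/\gamma$, and (i) for $\ell>L/\gamma$. By \eqref{ranges}, uniformly over the classes,
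\begin{align*}
\E\|\widehat f_{\ep,\delta}-f\|^2\le{}&(1+C\gamma^{p/2})\sum_{\ell\le\gamma L}\tau_\ell^2r_\ell+\sum_{\gamma L<\ell\le L/\gamma}\Psi(r_\ell,\tau_\ell,\sigma_\ell)\\
&+\big(C\gamma^{p+1}+C\gamma^{2s}+o(1)\big)\psi .
\end{align*}
This is $O(\psi)$, and in particular $\widehat f_{\ep,\delta}\in\mathbb H$ almost surely.

If $2s<p$, the first sum is at most $C\gamma^{p-2s}\psi$. If $\kappa>1$, Lemma \ref{properties}(c,d) bounds it by $(1+\iota(\gamma))\sum_{\ell\le\gamma L}\Psi(r_\ell,\tau_\ell,\sigma_\ell)$, where $\iota(\gamma)\to0$ as $\gamma\to0$. In both cases we conclude by \eqref{order}, letting $u\to0$ and then $\gamma\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{lower}}\label{prooflower}
\subsubsection*{Preliminaries: the Bayes risk of a large block}
\begin{proposition}\label{blocklower}
Fix $\bar\tau$. For $r,\sigma\ge0$ and $0<\tau\le\bar\tau$, there is a prior on the pairs $(K,f)$ of a normalised block, with $\|f\|^2=r$, whose Bayes risk for estimating $f$ is at least
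\[
\Psi(r,\tau,\sigma)-o(1)(r+\sigma^2).
\]
The term $o(1)$ is uniform in $r,\tau,\sigma$.
\end{proposition}

\begin{proof}
By homogeneity, compactness and Lemma \ref{properties}(b), it suffices to treat sequences $(r_N,\tau_N,\sigma_N)\to(r,\tau,\sigma)$ with $r_N+\sigma_N^2=1$ and $r>0$.

If $\tau=0$, take $K=I$ and $f$ uniform on the sphere of radius $\sqrt{r_N}$. The posterior mean is a multiple of $z$. So the Bayes risk is at least $\E[r_N-\ip fz^2/\|z\|^2]$, which tends to $\Psi_0(r,\sigma)$.

Let $\tau>0$, and choose $(\mu,\alpha)$ attaining $\Psi(r,\tau,\sigma)$. Let $K^0$ be diagonal. Take $\lfloor\sqrt N\rfloor$ of its entries to be equally spaced quantiles of $|k|$ under $\alpha/r$, and the others to be equally spaced quantiles of $|k|$ under $\mu$. Let $f^0$ have squared norm $r_N$, spread equally over the first group of coordinates. Then $(\mu_N,\alpha_N)\to(\mu,\alpha)$. The prior is
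\[
K=O_1K^0O_2^T,\qquad f=O_2f^0,
\]
where $O_1,O_2$ are independent Haar orthogonal matrices. The law $\Pi$ of $(K,f,z)$ is invariant under
\begin{equation}\label{invariance}
(K,f,z)\mapsto(R_1KR_2^T,\,R_2f,\,R_1z),\qquad R_1,R_2\text{ orthogonal}.
\end{equation}

\medskip\noindent\emph{Step 1: revealing $(f,z)$ hardly changes the posterior mean of $K$.}
Write $Y_\beta=K+\sqrt{N/\beta}\,Z$, so that the data correspond to $\beta_N=N/\tau_N^2$. Put
\[
D_\beta=\E[K\mid Y_\beta,f,z]-\E[K\mid Y_\beta].
\]
Let $\mathsf I$ denote mutual information. The identity of Guo, Shamai and Verd\'u \cite{GSV} states that, for any square integrable $K$,
\[
\mathsf I(K;Y_\beta)=\frac12\int_0^\beta\E\big\|K-\E[K\mid Y_t]\big\|_F^2\,dt .
\]
Apply it also conditionally on $(f,z)$, and subtract. Since $Y_\beta$ and $(f,z)$ are independent given $K$, we get
\begin{equation}\label{immse}
\frac12\int_0^\beta\E\|D_t\|_F^2\,dt=\mathsf I\big((f,z);Y_\beta\big)\le\mathsf I\big((f,Kf);Y_\beta\big).
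\end{equation}
The pair $(f,Kf)$ lives on a product of two spheres. Any value of it is carried to any other by a pair $(R_2,R_1)$, each of which is a reflection or the identity. By \eqref{invariance}, the map $K\mapsto R_1KR_2^T$ couples the two conditional laws of $K$. As $\|R_i-I\|_F\le2$, we have $\|R_1KR_2^T-K\|_F\le4\kappa$. By convexity, the Kullback--Leibler divergence between any two conditional laws of $Y_\beta$ is at most $8\kappa^2\beta$. The same bound then holds for the right side of \eqref{immse}.

Fix $0<\gamma<1$. It follows that some $\beta\in[\beta_N,(1+\gamma)\beta_N]$ satisfies
\begin{equation}\label{Dbound}
\E\|D_\beta\|_F^2\le32\kappa^2/\gamma .
\end{equation}
Replacing $\beta_N$ by $\beta$ lowers the noise, and so cannot increase the Bayes risk. After passing to a subsequence, $\sqrt{N/\beta}$ tends to some $\tau'\in[\tau/\sqrt{1+\gamma},\tau]$. We show that the Bayes risk of the new experiment has lower limit at least $\cB(\mu,\alpha,\tau',\sigma)$. Letting $\gamma\to0$ then proves the proposition, by Lemma \ref{properties}(b). From now on $Y=Y_\beta$, $D=D_\beta$, and $\omega,\rho,b,\Gamma_i$ refer to $\tau'$.

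\medskip\noindent\emph{Step 2: a rotation identity.}
Write $Y=O\Delta O'^T$ with $O,O'$ orthogonal and $\Delta$ diagonal and nonnegative. We use these singular bases as coordinates, keeping the names $K,D,f,z$ for $O^TKO'$, $O^TDO'$, $O'^Tf$, $O^Tz$. Since $\|K\|_F$ is constant, \eqref{invariance} shows that the law of $(K,f,z)$ given $Y$ is proportional to
\[
e^{\beta\tr(\Delta K)}\,\Pi(dK,df,dz).
\]
Conjugation by diagonal sign matrices shows that $\E[K\mid Y]$ is diagonal. Hence it commutes with $\Delta$.

Let $I\subset(0,\infty)$ be an interval of length $\eta$ and let $W=\{i:\Delta_{ii}\in I\}$. Let $E_W$ be the space of vectors supported in $W$ and orthogonal to $z$. Denote its dimension by $n_W$ and the projector onto it by $\mathsf P_W$. These objects are functions of $(Y,z)$. Put
\[
x_W=\mathsf P_Wf,\qquad T=\mathsf P_W(D\Delta-\Delta D)\mathsf P_W .
\]
If $D_W$ is the $W\times W$ submatrix of $D$, then $\|T\|_F\le\eta\|D_W\|_F$.

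Take an orthonormal basis $(e_i)$ of $E_W$, and let $A=e_ie_j^T-e_je_i^T$ with $i\ne j$. The rotation $e^{tA}$ fixes $z$. So $\Pi(\,\cdot\mid z)$ is invariant under $(K,f)\mapsto(e^{tA}Ke^{-tA},e^{tA}f)$, and
\[
\E\Big[\ip{e_j}{e^{tA}f}\exp\big\{\beta\tr\big(\Delta(e^{tA}Ke^{-tA}-K)\big)\big\}\ \Big|\ Y,z\Big]
\]
does not depend on $t$. Differentiating at $t=0$ gives
\[
\E[\ip{e_i}f\mid Y,z]=\beta\,\E\big[\ip{e_j}f\,\tr\big(A(K\Delta-\Delta K)\big)\ \big|\ Y,z\big].
\]
On the right we may replace $K$ by $\E[K\mid Y,f,z]$, and then by $D$. The trace becomes $\ip{e_j}{Te_i}-\ip{e_i}{Te_j}$. Summing over $j\ne i$ yields
\[
(n_W-1)\,\E[x_W\mid Y,z]=\beta\,\E[(T^T-T)x_W\mid Y,z].
\]
If $n_W>1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{ward}
\big\|\E[x_W\mid Y,z]\big\|^2\le\frac{4\beta^2\eta^2}{(n_W-1)^2}\,\E\big[\|D_W\|_F^2\mid Y,z\big]\,\E\big[\|f_W\|^2\mid Y,z\big],
\end{equation}
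where $f_W$ is the restriction of $f$ to $W$.

\medskip\noindent\emph{Step 3: summation over spectral windows.}
Fix $a,\eta>0$. Consider the finitely many intervals $I=(j\eta,(j+1)\eta]$, $j\ge1$, whose closures lie in $\{\rho>a\}$. By \eqref{kernel}, their endpoints are not atoms of the $\Gamma_i$. The quantities in Lemma \ref{global} have the same law for every value of $(O_1,O_2)$. So, in probability,
\[
\frac{|W|}N\to2\int_I\rho,\quad\|f_W\|^2\to2\Gamma_0(I),\quad\ip{f_W}{z_W}\to2\Gamma_1(I),\quad\|z_W\|^2\to2\Gamma_2(I)>0 .
\]
As $\|x_W\|^2=\min_c\|f_W-cz_W\|^2\le1$, we deduce from \eqref{kernel} that
\begin{equation}\label{residual}
\E\|x_W\|^2\to2\min_c\big\{\Gamma_0(I)-2c\,\Gamma_1(I)+c^2\,\Gamma_2(I)\big\}\ge2\int_Ib(\omega)\rho .
\end{equation}
In the rest of this proof $C$ depends only on $\tau'$. Since $|\omega-k|\ge\pi\tau'^2\rho$, \eqref{kernel} gives $\Gamma_0(I)\le C\eta/a$. The convergence of $\|f_W\|^2$ holds in $L^1$, so it passes to conditional expectations. With probability tending to one, all our windows therefore satisfy
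\[
n_W-1\ge Na\eta,\qquad\E[\|f_W\|^2\mid Y,z]\le C\eta/a .
\]
On this event we use \eqref{ward}, together with $\beta\le CN$ and $\sum_W\|D_W\|_F^2\le\|D\|_F^2$. On its complement we use $\sum_W\|x_W\|^2\le1$. By \eqref{Dbound},
\begin{equation}\label{small}
\limsup_N\sum_W\E\big\|\E[x_W\mid Y,z]\big\|^2\le\frac{C\kappa^2\eta}{a^3\gamma}.
\end{equation}
The spaces $E_W$ are mutually orthogonal and determined by the data. Hence
\[
\E\big\|f-\E[f\mid Y,z]\big\|^2\ge\sum_W\Big(\E\|x_W\|^2-\E\big\|\E[x_W\mid Y,z]\big\|^2\Big).
\]
Insert \eqref{residual} and \eqref{small}. As $\eta\to0$, the intervals exhaust the open set $\{x>0:\rho(x)>a\}$. Letting then $a\to0$, we find that the lower limit of the Bayes risk is at least
\[
2\int_{\{x>0,\ \rho>0\}}b(\omega)\rho=\cB(\mu,\alpha,\tau',\sigma).\qedhere
\]
\end{proof}

\subsubsection*{Proof of Theorem \ref{lower}, completion}
The order of $\cR$ is given by \eqref{order}. Fix a small $\gamma>0$, and choose an admissible $(r_\ell)$ whose sum in \eqref{R} is at least $(1-\gamma)\cR$. By Lemma \ref{properties}(c) and \eqref{ranges},
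\begin{equation}\label{split}
(1-\gamma)\cR\le\sum_{\ell\le\gamma L}\tau_\ell^2r_\ell+\sum_{\gamma L<\ell\le L/\gamma}\Psi(r_\ell,\tau_\ell,\sigma_\ell)+C(\gamma^{p+1}+\gamma^{2s})\psi .
\end{equation}
We use a prior with independent blocks, so that their Bayes risks add. For $\gamma L<\ell\le L/\gamma$, take the priors of Proposition \ref{blocklower}. By \eqref{ranges}, their total Bayes risk is at least the middle sum in \eqref{split}, minus $o(\psi)$. In the other normalised blocks take $K=I$ and $f=0$. This prior is supported in $\mathcal W^s(M)\times\mathcal G^\nu(Q)$. If $2s<p$, the first sum in \eqref{split} is at most $C\gamma^{p-2s}\psi$, and the theorem follows on letting $\gamma\to0$.

Suppose now that $2s\ge p$. Then $\kappa>1$ and $A_*=\sup_\ell N_\ell\ell^{2\nu-2s}<\infty$. We may assume $1+2\gamma\le\kappa$. Fix $\ell_*$ with $N_{\ell_*}\ell_*^{2\nu-2s}\ge(1-\gamma)A_*$. For small $u$ we have $\ell_*\le\gamma L$. Put $r_*=\ell_*^{-2s}\sum_{\ell\le\gamma L}\ell^{2s}r_\ell$, so that
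\[
\tau_{\ell_*}^2r_*\ge(1-\gamma)\sum_{\ell\le\gamma L}\tau_\ell^2r_\ell .
\]
In the normalised block $\ell_*$, whose size $N$ is fixed, replace the prior by
\[
K=(1+\gamma)I+\vartheta e_1^T,\qquad f=\sqrt{r_*}\,K^{-1}e_1 .
\]
Here the $\vartheta_i$ are independent, with a fixed smooth density that is supported in $[-\gamma/\sqrt N,\gamma/\sqrt N]$ and has finite Fisher information $\mathcal I$. The singular values of $K$ lie in $[1,1+2\gamma]$ and $\|f\|^2\le r_*$. So the prior is still supported in the classes.

The law of $z$ does not depend on $\vartheta$, and $Y$ carries Fisher information $N/\tau_{\ell_*}^2$ on $\vartheta_i$. Moreover,
\[
\partial f_i/\partial\vartheta_i=-\sqrt{r_*}\,(K^{-1})_{ii}(K^{-1})_{11}=-\sqrt{r_*}\,(1+O(\gamma)).
\]
The van Trees inequality \cite{GL} bounds a Bayes risk below by the squared mean derivative of the target, divided by the sum of the Fisher informations of the data and the prior. Applied to $f_i$, conditionally on the other coordinates of $\vartheta$, it gives
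\[
\sum_{i=1}^N\E(\widehat f_i-f_i)^2\ge\frac{(1-C\gamma)Nr_*}{N/\tau_{\ell_*}^2+\mathcal I}=(1-C\gamma-o(1))\,\tau_{\ell_*}^2r_* .
\]
This recovers the first sum in \eqref{split} up to a factor $1-C\gamma-o(1)$. Let $u\to0$ and then $\gamma\to0$.\qed

\subsection{Proof of Corollary \ref{constants}}
By the two theorems it suffices to evaluate $\cR$.

\emph{Cases (a) and (b).} Split the sum in \eqref{R} at $L_\ep$. Lemma \ref{properties}(c) gives
\[
\cR=M^2\sup_{\ell\ge1}\ell^{-2s}\Phi_\kappa(\tau_\ell)+O(\psi_\ep).
\]
In case (b), use $\Phi_\kappa(\tau)\le\tau^2$ for the upper bound, and Lemma \ref{properties}(d) at each fixed $\ell$ for the lower bound. In case (a), any fixed finite set of indices contributes $O(\delta^2)=o(\psi_\delta)$. As $\ell\to\infty$ we have $\ell^{-2s}\sim(n_0Q_1^2\delta^2)^\theta\tau_\ell^{-2\theta}$, uniformly in $\delta$. Every $\tau>0$ is a limit of values $\tau_\ell$ as $\delta\to0$, and $\Phi_\kappa$ is continuous. This proves (a).

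\emph{Case (c).} Let $\cR_0$ be defined as in \eqref{R}, with $\Psi_0$ in place of $\Psi$. For admissible sequences, $\sum_\ell r_\ell(1\wedge\tau_\ell^2)\le C\psi_\delta$. Lemma \ref{properties}(c) and Minkowski's inequality give
\[
0\le\sqrt{\cR}-\sqrt{\cR_0}\le C\sqrt{\psi_\delta}.
\]
The concave problem defining $\cR_0$ is Pinsker's. By Lagrange multipliers, its solution is $r_\ell=\sigma_\ell^2((\Lambda/\ell)^s-1)_+$ for some $\Lambda>0$. With $v=n_0Q_1^2\ep^2$, Riemann sums give
\[
M^2\sim\frac{sv\,\Lambda^{2s+p+1}}{(s+p+1)(2s+p+1)},\qquad\cR_0\sim\frac{sv\,\Lambda^{p+1}}{(p+1)(s+p+1)} .
\]
Eliminating $\Lambda$ proves (c).

\emph{The function $\Phi_1$.} If $\kappa=r=1$, both $\mu$ and $\alpha$ are uniform on $\{-1,1\}$. Let $t$ be the mean of the measure $\mu_x$ in \eqref{bmom}. For $\sigma=0$ we have $b(\omega)=1-t^2$ and $|\omega\mp1|^2=\tau^2/(1\pm t)$. Together with $\tau^2G(\omega)=\bar\omega-t$, this gives
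\[
\re\omega=\frac{\tau^2t}{2(1-t^2)},\qquad1+|\omega|^2=\frac{\tau^2}{1-t^2},\qquad x=\frac{\tau^2t}{1-t^2}-t .
\]
Thus $t$ parametrises $\{\rho>0\}$ bijectively, and
\[
\big(2(1-t^2)\im\omega\big)^2=4(1-t^2)(\tau^2-1+t^2)-\tau^4t^2 .
\]
The parameter ranges over the points of $(-1,1)$ where the right side is positive, and $dx/dt>0$ there. Changing variables gives \eqref{Phi1}. At $\tau=1$, the substitution $w=\sqrt{3-4t^2}$ yields
\[
\Phi_1(1)=\frac1{4\pi}\int_0^{\sqrt3}\frac{w^2(3-w^2)(9+w^2)}{(1+w^2)^2}\,dw=\frac53-\frac{9\sqrt3}{4\pi}.
\]
Since $\Phi_1(\tau)\le\Phi_\kappa(\tau)\le1\wedge\tau^2$, \eqref{universal} follows.\qed

\end{document}
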